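# Tight Bounds for Deterministic Palindrome Register Automata with Simple Guards

Claude

*Autonomous unpublished manuscript*

**Abstract.** Register automata (RAs) model systems that store and compare data values, and active learning can infer them from tests. The recent algorithm $SL^\lambda_=$ infers deterministic RAs with *simple* guards, which test the input either for equality with one register or for inequality with a set of registers. Its output is claimed to have the minimum number of locations, and its hardest benchmark is the language of palindromes of length at most $n$. We determine the minimum for this benchmark. For deterministic RAs with simple guards and any number of registers it is $\Theta(n\rho^{n/4})$, where $\rho$ is the growth rate of the number of Manacher arrays. Acceptors of the form built by $SL^\lambda_=$ need $\Omega(\rho^{n/2})$ locations, however its suffixes are restricted, so the minimality claim fails by an exponential factor. If guards may be conjunctions of equalities and inequalities, polynomial size suffices. We also prove that words of length $n$ over an unbounded alphabet have $\Theta(\rho^n)$ distinct Manacher arrays, and that $3.17<\rho<3.18$.

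## 1 Introduction

*Active automata learning* builds a model of a system from the outcomes of tests. When the behavior of the system depends on data such as identifiers, a common choice of model is the *register automaton* (RA). The algorithms $SL^*$ [3], $SL^\lambda$ [4] and $SL^\lambda_=$ [5] learn RAs, and each reduces the number of tests of its predecessor.

The last of these, by Fiterău-Broştean, Jonsson, Sagonas and Tåquist, saves tests by restricting the data values that a suffix may take. Theorem 1 of [5] states that the algorithm returns an RA with the fewest possible locations. Their running example, and their most demanding benchmark, is the language $\mathcal L_n$ of palindromes of length at most $n$. For $n=4,6,\dots,14$ they report automata with 8, 17, 43, 121, 364 and 1125 locations. The last one costs over 61 million tests.

This work asks how much of that growth can be avoided. The answer depends on a quantity from string algorithms. The *Manacher array* of a word lists the length of the maximal palindrome at each center [10]. Let $M_n$ be the number of distinct such arrays for words of length $n$ over an unbounded alphabet. Our results are the following.

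1. There is a constant $\rho$ with $3.17<\rho<3.18$ such that $M_n=\Theta(\rho^n)$ (Theorem 1).
2. The smallest deterministic RA for $\mathcal L_n$ with the guards of [5], which we call *simple*, has $\Theta(n\rho^{n/4})$ locations. We describe such an RA exactly. The lower bound allows any number of registers and arbitrary copying between them (Theorems 2 and 3).
3. A deterministic acceptor of $\mathcal L_n$ of the form constructed by $SL^\lambda_=$ has $\Omega(\rho^{n/2})$ locations (Theorem 4). This is about $1.78^n$, against an optimum of about $1.335^n$. The minimality claim is therefore false as stated, and no policy for restricting suffixes repairs it.
4. If a guard may be any conjunction of comparisons between the input and registers, then $\mathcal L_n$ has a deterministic RA of polynomial size (Theorem 5).

We do not dispute the termination claim or the measurements in [5].

**Related Work.** The automata inferred in [3,4,5] derive from the canonical model of Cassel et al. [2], which can be exponentially smaller than models whose registers must hold distinct values. Belkhir et al. [1] use palindrome-like languages to separate guarded variable automata from finite-memory automata. We know of no earlier lower bound for $\mathcal L_n$ that allows registers to be copied and to hold equal values.

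I et al. [6] initiated the counting of Manacher arrays and settled it for alphabets of size at most three, which gives $M_n=\Omega(3^n)$. Itzhaki [7] encodes an array in $O(n)$ bits, and in [8] bounds $M_n$ by a number of tandem duplication trees, whose growth rate is $27/4$. Mieno, I and Stancanelli [11] prove $M_n\le 2^{3n-2}$ and show that $\lim_n(\log_2M_n)/n$ exists. They give a constant-time data structure of $\log_2M_n+o(n)$ bits, but leave the value of the limit undetermined. Theorem 1 places it between $1.664$ and $1.670$.

Our Lemma 1 is the mirror argument behind Manacher's algorithm, and a version of it appears in [12]. Theorem 5 copies table rows in the manner of string-matching automata [9] and palindromic trees [13].

## 2 Main Ideas

Table 1 shows a deterministic RA for $\mathcal L_6$. The current input is $p$, and register $x_i$ holds the $i$th input for as long as it is needed. The RA has 14 locations, or 15 with a sink, whereas the automaton learned in [5] has 17.

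**Table 1.** An acceptor for $\mathcal L_6$. Each location is named after one word that reaches it. Inputs without a transition are rejected.

| Location | Accepts | Transitions |
|---|---|---|
| $\epsilon$ | yes | $\mathit{true}\to 0$ |
| 0 | yes | $p=x_1\to 00$; $\;p\ne x_1\to 01$ |
| 00 | yes | $p=x_1\to 000$; $\;p\ne x_1\to 012$ |
| 01 | no | $p=x_1\to 010$; $\;p=x_2\to 011$; $\;p\ne x_1\wedge p\ne x_2\to 012$ |
| 000 | yes | $p=x_1\to 0000$ |
| 010 | yes | $p=x_2\to 0121$; $\;p=x_3\to 0122$ |
| 011 | no | $p=x_1\to 0110$; $\;p=x_2\to 0111$ |
| 012 | no | $p=x_2\to 0121$; $\;p=x_3\to 0122$ |
| 0000 | yes | $p=x_1\to 00000$ |
| 0111 | no | $p=x_1\to 0110$; $\;p=x_2\to 0121$ |
| 0122 | no | $p=x_2\to 0121$ |
| 0121 | no | $p=x_1\to 0110$ |
| 00000 | yes | $p=x_1\to 0110$ |
| 0110 | yes | none |

The saving comes from storing a value twice. After reading $00$, the RA keeps both $x_1$ and $x_2$, although it has just found them equal. It can then forget this equality and send $001$ and $012$ to the same location. A hypothesis of $SL^\lambda_=$ keeps one copy, so its location must record the equality until the value has been read back.

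Not every equality can be forgotten. After a prefix, several palindromes of different lengths may still be possible, and each expects some next value. Since simple guards must be mutually exclusive, the location has to know which of these values coincide. This depends on which earlier factors of the word were palindromes, that is, on its Manacher array.

The exponent $n/4$ arises as follows. A palindrome of length $m$ has about $\rho^{m/2}$ possible Manacher arrays. While it is being read, its competitors have length at most $n$, and they depend essentially on its central factor of length $n-m$. That factor has about $\rho^{(n-m)/2}$ possible arrays. The two estimates meet at $m=n/2$.

## 3 Main Concepts

We fix an infinite set $\mathcal D$ of data values, which we call *letters*. The benchmark has a single action, which we omit. For a word $w$ we write $w_i$ for its $i$th letter, $w[i..j]$ for $w_i\cdots w_j$, and $w^R$ for its reversal. The empty word is a palindrome. A word is *constant* if all its letters are equal. For $n\ge1$, $\mathcal L_n$ is the set of palindromes over $\mathcal D$ of length at most $n$.

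**Register Automata.** A *simple guard* is either an equality $p=x$ or an *else-guard* $\bigwedge_{x\in X}p\ne x$, where $X$ may be empty. These are the guards of [5, Section 3]. A *conjunctive guard* is any conjunction of literals $p=x$ and $p\ne x$.

**Definition 1.** An RA has finitely many locations. Each location $l$ is accepting or rejecting and has a finite set $\mathcal X(l)$ of registers. One location, which has no registers, is initial. There are finitely many transitions $\langle l,g,\pi,l'\rangle$, where $g$ is a guard over $\mathcal X(l)$ and the *assignment* $\pi$ is any map from $\mathcal X(l')$ to $\mathcal X(l)\cup\{p\}$.

A *state* is a location together with a valuation of its registers. On input $a$, a transition is enabled if its guard holds for $p=a$. Taking it gives each register $x$ of $l'$ the value of $\pi(x)$. A word is accepted if some run over it ends in an accepting location. Runs may block, so no sink is needed.

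An RA is *deterministic* if in every reachable state each letter enables at most one transition. The reference to reachable states is necessary: after reading $01$, a deterministic acceptor of $\mathcal L_4$ with simple guards needs two equality guards.

Our lower bounds need less. An RA for $\mathcal L$ is *semantically deterministic* if every state reached by a run over $w$ accepts exactly $\{v: wv\in\mathcal L\}$. Deterministic RAs have this property. So do RAs with overlapping guards in which runs never block and no word has both an accepting and a rejecting run.

**Types.** Two words of the same length have the same *type* if the same intervals of positions are palindromes in both. Equivalently, they have the same Manacher array. Thus $M_n$ is the number of types of length $n$, and $M_0,\dots,M_3$ are $1,1,2,5$. The type of a word determines the types of its factors and of its reversal. The type of $wa$ is called a *child* of the type of $w$.

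Let $|w|=t$ and $0\le\ell<t$. A letter $a$ *extends* $\ell$ if the suffix of $w$ of length $\ell$ is a palindrome and $a=w_{t-\ell}$. This holds exactly when $wa$ has a palindromic suffix of length $\ell+2$. A letter that extends no $\ell$ is *free* after $w$. Let $k(w)$ be the number of letters that are not free after $w$.

**Lemma 1.** *Let $|w|=t$, and let $w$ have palindromic suffixes of lengths $\ell<\ell'<t$. Then $w_{t-\ell}=w_{t-\ell'}$ if and only if $w[t-\ell'..t-\ell'+\ell+1]$ is a palindrome.*

*Proof.* Let $P$ be the shorter suffix. The longer one ends with $w_{t-\ell}P$, so it begins with $Pw_{t-\ell}$. The stated factor is therefore $w_{t-\ell'}Pw_{t-\ell}$. ∎

**Lemma 2.**

(a) *The type of $wa$ is determined by the type of $w$ together with either one length that $a$ extends or the fact that $a$ is free. The type of $w$ has $k(w)+1$ children, each obtained by appending a letter to $w$ itself.*

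(b) *Let $0\le\ell\le t$. Deleting the last $\lfloor\ell/2\rfloor$ letters is a bijection from the types of length $t$ with a palindromic suffix of length $\ell$ to the types of length $t-\lfloor\ell/2\rfloor$. In particular, palindromes of length $t$ have $M_{\lceil t/2\rceil}$ types.*

(c) *For $t\ge1$ we have $3M_t-1\le M_{t+1}\le5M_t$, and $M_{t-i}\le2^{-i}M_t$ for $0\le i<t$.*

*Proof.* (a) By Lemma 1, the type of $w$ determines which lengths are extended by the same letter.

(b) Each deleted letter extends a known length, so the map is injective by (a). It is surjective because any word of length $t-\lfloor\ell/2\rfloor$ can be completed by mirroring.

(c) A nonempty constant word has $k(w)=1$. Any other nonempty word ends in $ab^j$ with $a\neq b$ and $j\ge1$, and then neither $a$ nor $b$ is free. Hence $M_{t+1}\ge3M_t-1\ge2M_t$. By (b), the sum of $k(w)$ over the types of length $t$ is at most $\sum_{\ell<t}M_{t-\lfloor\ell/2\rfloor}\le4M_t$. ∎

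By reversal, (a) and (b) also hold for prepended letters and palindromic prefixes. The next theorem is proved in Appendices A and B.

**Theorem 1 (Number of types).** *There is a computable constant $\rho$ with $3.17<\rho<3.18$ such that $\rho^{t-1}/44\le M_t\le\rho^{t-1}$ for all $t\ge1$.*

## 4 The Smallest Acceptor with Simple Guards

We first identify the minimum number of locations with the number of certain sets of traces (Section 4.1). We then count these sets from below (Section 4.2) and from above (Section 4.3).

### 4.1 Trace Sets

Fix $n$. For a word $w$ of length $t$, let $R(w)=\{|v|:wv\in\mathcal L_n\}$. Then

$$j\in R(w)\iff 0\le j\le n-t\ \text{ and }\ \bigl(j\ge t\text{ or }w[j+1..t]\text{ is a palindrome}\bigr).\tag{1}$$

Call $w$ *live* if $R(w)\neq\emptyset$, and call $j\in R(w)$ *pending* if $1\le j\le t$. From (1),

$$R(wa)=\{j-1: j\in R(w),\ j>t\}\ \cup\ \{j-1: j\text{ pending},\ w_j=a\}.\tag{2}$$

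**Definition 2.** A *trace* of a live word $w$ is a sequence $R(w),R(wv_1),R(wv_1v_2),\dots,R(wv)$, where $wv$ is live. The set of all traces of $w$ is $\mathit{Tr}(w)$. The number of distinct sets $\mathit{Tr}(w)$ is $T_n$.

By (1) and Lemma 2(a), $\mathit{Tr}(w)$ depends only on the type of $w$.

**Theorem 2 (Exact minimum).** *Every semantically deterministic RA with simple guards that accepts $\mathcal L_n$ has at least $T_n$ locations. There is a deterministic one with exactly $T_n$ locations, injective assignments, and at most $n/2$ registers.*

*Proof. Lower bound.* A simple guard is satisfiable under every valuation. Hence, from any state with location $l$, every path of transitions starting in $l$ is followed by some word.

Let $R(l)$ be the set of lengths of paths from $l$ to an accepting location. If a run over $w$ ends in $l$, semantic determinism gives $R(w)=R(l)$. Moreover, if $wv$ is live, then this run can be continued over $v$. So for live $w$, the set $\mathit{Tr}(w)$ consists of the sequences $R(l),R(l_1),\dots,R(l_j)$ along the paths $l,l_1,\dots,l_j$ with $R(l_j)\ne\emptyset$. It depends only on $l$. Every live word has a run, so there are at least $T_n$ locations.

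*Construction.* The locations are the trace sets. The initial one is $\mathit{Tr}(\epsilon)$, and $\mathit{Tr}(w)$ is accepting if $0\in R(w)$.

Let $w$ be live, $t=|w|$ and $J=\max R(w)$. If $t<n/2$, we call $w$ *early*, and then $J=n-t>n/2$. Otherwise $J\le n/2\le t$. Thus $\mathit{Tr}(w)$ determines whether $w$ is early, and it determines $d=\min(t,J)\le n/2$. The location gets registers $x_1,\dots,x_d$, which will hold $w_1,\dots,w_d$.

The pending indices form the set $R(w)\cap[1,d]$. Group them into *blocks* according to the letter $w_j$. By (2), $j$ and $j'$ share a block exactly when the second entry of some trace contains both $j-1$ and $j'-1$. So $\mathit{Tr}(w)$ determines the blocks.

For each block $K$ we add a transition with guard $p=x_{\min K}$. If $w$ is early, we also add a transition whose else-guard excludes $x_j$ for all pending $j$. This guard admits exactly the free letters. If $w$ is not early, the remaining letters lead to words that are not live. No letter enables two of these transitions.

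The transition enabled by $a$ leads to $\mathit{Tr}(wa)$. To see that this is well defined, note that letters enabling the same transition give the same type $wa$. By (2), letters enabling different transitions give different sets $R(wa)$, and $R(wa)$ is determined by $\mathit{Tr}(w)$ and the transition. So $\mathit{Tr}(wa)$ is obtained from the traces of $w$ with second entry $R(wa)$ by deleting their first entry.

The assignment keeps each $x_i$ that the target needs. If $w$ is early and the target needs $x_{t+1}$, it sets $x_{t+1}:=p$. If $w$ is not early, the target has fewer registers than the source. By induction, each live word $w$ reaches $\mathit{Tr}(w)$ with the intended valuation, and no other word has a run. ∎

### 4.2 Counting Trace Sets from Below

Traces show the palindromic factors that end after the current position and no later than position $n/2$. We move earlier factors into this range by mirroring them.

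**Lemma 3.** *Let $n\ge4$ and $h=\lfloor n/4\rfloor$. Then $T_n\ge(\lfloor h/3\rfloor+1)M_h$.*

*Proof.* Let $|s|=h$ and $0\le j\le h/3$. Let $w$ be the prefix of $ss^R$ of length $t=h+j$. We show that $\mathit{Tr}(w)$ determines $j$ and the type of $s$. It determines $j$ because $t<2h\le n/2$, so that $\max R(w)=n-t$.

Let $z$ be either $ss^R$ or $ww^R$. We have $2h\le|z|\le2t\le n$, so $z$ is the only palindrome of its length with prefix $w$. Hence exactly one trace of $w$ has $|z|-t+1$ entries and ends in a set containing $0$. Its entries are $R(z[1..\tau])$ for $t\le\tau\le|z|$.

For $1\le i\le\tau\le2h$, (1) says that $z[i..\tau]$ is a palindrome if and only if $i-1\in R(z[1..\tau])$. So $\mathit{Tr}(w)$ determines which factors of $z$ that end in $[t,2h]$ are palindromes.

Now take a factor of $s$ that starts at position $i$.

- Its mirror image in $ss^R$ ends at $2h+1-i$. This lies in $[t,2h]$ if $i\le h-j+1$.
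- Its mirror image in $ww^R$ ends at $2t+1-i$. This lies in $[t,2h]$ if $i\ge2j+1$.

Since $2j\le h-j$, one of the two cases always applies. ∎

### 4.3 Counting Trace Sets from Above

Define the *axis* of an interval $[i,i']$ as $i+i'-1$. Two words of the same length *agree on* $[A,B]$ if they have the same palindromic intervals with axis in $[A,B]$. For a live word $w$, let $m(w)$ be the length of the shortest palindrome with prefix $w$.

**Lemma 4.** *Let $w,w'$ be live words of the same length with $m(w)=m(w')=m$. If they agree on $[2m-n,n]$, then $\mathit{Tr}(w)=\mathit{Tr}(w')$.*

*Proof.* Suppose that $u$ and $u'$ extend $w$ and $w'$, have length $\tau$, and agree on $[2m-n,n]$. Every $j\in R(u)\cup R(u')$ satisfies $m\le\tau+j\le n$. The interval $[j+1,\tau]$ has axis $\tau+j$, so (1) gives $R(u)=R(u')$.

Let $j<j'$ be pending. By Lemma 1, $u_j=u_{j'}$ if and only if $u[j..j+\tau-j'+1]$ is a palindrome. This interval has axis $2(\tau+j)-(\tau+j')$, which lies in $[2m-n,n]$. Hence $u_j=u_{j'}$ if and only if $u'_j=u'_{j'}$.

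Given a letter $a$, put $a'=u'_j$ if $a=u_j$ for some pending $j$. Otherwise let $a'$ be a letter not in $u'$. The palindromic suffixes of $ua$ of length at least two and axis at most $n$ occupy the intervals $[j,\tau+1]$ with $j$ pending and $u_j=a$. The corresponding statement holds for $u'a'$, so $ua$ and $u'a'$ agree on $[2m-n,n]$.

By induction, every trace of $w$ is a trace of $w'$. The converse is symmetric. ∎

Let $W_m$ be the number of classes of palindromes of length $m$ under agreement on $[2m-n,n]$.

**Lemma 5.** *Let $0\le b\le\lfloor n/2\rfloor$, $m=\lceil n/2\rceil+b$ and $d=\lceil n/2\rceil-b$. Then $W_m\le8(b+1)M_{\lceil d/2\rceil}$.*

*Proof.* Write a palindrome of length $m$ as $z=uvu^R$ with $|u|=b$ and $|v|=d$. The range $[2m-n,n]$ is contained in $[2b,2m-2b]$. All intervals with axis $m$ are palindromic, and reflection of $z$ exchanges the axes $\alpha$ and $2m-\alpha$. So the class of $z$ is determined by its palindromic intervals with axis in $[2b,m-1]$. If $d=0$ there are none, and $W_m=1$. Assume $d\ge1$.

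Let $r\in[0,b]$ be the largest number of letters of $u$ covered by such an interval, with $r=0$ if there is no such interval. If $r>0$, an interval attaining $r$ is concentric with a palindromic prefix of $v$ of some length $\ell$, where $0\le\ell<d$. If $r=0$, put $\ell=0$. All the intervals in question lie in the central factor $z'$ of length $d+2r$.

The type of $z'$ is determined by $r$, $\ell$ and the type of $v$. Indeed, build $z'$ from $v$ by adding letters alternately on the left and on the right. The $i$th letter on the left creates a palindromic prefix of length $\ell+2i$, which fits because $\ell<d$. The $i$th letter on the right creates a palindromic suffix of length $d+2i$. So Lemma 2(a) applies at each step.

It remains to count the pairs consisting of $\ell$ and the type of $v$. Let $h=\lceil d/2\rceil$. By Lemma 2(b), the type of $v$ is determined by that of $v[1..h]$. For $\ell<h$ this leaves at most $M_{h-\lfloor\ell/2\rfloor}$ types. For $\ell\ge h$, the word $v[1..h]$ is a prefix of a palindrome of length $\ell$, which leaves at most $M_{\lceil\ell/2\rceil}$ types. By Lemma 2(c), each of the two ranges of $\ell$ contributes at most $4M_h$. ∎

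**Theorem 3 (Size of the minimum).** $T_n=\Theta(n\rho^{n/4})$.

*Proof.* The lower bound follows from Lemma 3 and Theorem 1.

A live word $w$ is a prefix of a palindrome of length $m(w)$. By Lemma 4, $\mathit{Tr}(w)$ is determined by $|w|$, by $m(w)$ and by the class of that palindrome. Hence $T_n\le(n+1)\sum_{m=0}^nW_m$. For $m<\lceil n/2\rceil$ we use $W_m\le M_{\lceil m/2\rceil}\le\rho^{m/2}$, and for larger $m$ we use Lemma 5. This gives

$$\sum_{m=0}^nW_m\le\sum_{m<\lceil n/2\rceil}\rho^{m/2}+8\rho^{\lceil n/2\rceil/2}\sum_{b\ge0}(b+1)\rho^{-b/2}=O(\rho^{n/4}).\qquad∎$$

## 5 Consequences for Learning

By Theorems 2 and 3, a learner that writes out a deterministic RA with simple guards needs $\Omega(n\rho^{n/4})$ time on $\mathcal L_n$. We now show that the hypotheses of $SL^\lambda_=$ stay far above this bound, and that richer guards admit far smaller acceptors.

### 5.1 The Hypotheses of $SL^\lambda_=$

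**Definition 3.** An RA with simple guards is *non-duplicating* if all its assignments are injective, and no transition with guard $p=x$ has both $p$ and $x$ in the range of its assignment.

Every hypothesis of $SL^\lambda_=$ is non-duplicating. In [5, Definition 3], the assignment of the transition for a prefix $ua$ is a bijection onto the memorable registers of $ua$, with $x_{|u|+1}$ renamed to $p$. These registers are indexed by *first* occurrences of values. For an equality guard, $a$ already occurs in $u$, so $x_{|u|+1}$ is not among them and $p$ is not stored. None of this depends on how suffixes are restricted.

**Theorem 4.** *Every semantically deterministic, non-duplicating RA with simple guards that accepts $\mathcal L_n$ has at least $M_{\lfloor n/2\rfloor}=\Omega(\rho^{n/2})$ locations.*

*Proof.* By Lemma 2(a), each type of length $\lfloor n/2\rfloor$ contains a word in which every free letter is *new*, meaning that it has not occurred before. Choose one such word for each type, and a run over it.

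All valuations in these runs are injective. To see this, consider a step from $u$ to $ua$, with an injective valuation after $u$.

- If $a$ is new, the injective assignment preserves injectivity.
- Otherwise $a$ is not free. Since $|u|<n/2$, (2) gives $R(ua)\ne R(uc)$ for a new letter $c$. If the step used an else-guard, then $uc$ would reach the same location as $ua$. This is impossible, because the location determines $R$, as in the proof of Theorem 2. So the guard is $p=x$, where $x$ is the only register holding $a$. At most one of $p$ and $x$ is stored, and injectivity is preserved.

Suppose the runs over two chosen words $w,w'$ end in the same location. Some bijection $\sigma$ of $\mathcal D$ maps the first valuation to the second. The first state accepts $w^R$, so the second accepts $\sigma(w)^R$. Then $w'\sigma(w)^R$ is a palindrome, so $w'=\sigma(w)$, and the two words have the same type. ∎

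**Corollary 1.** *Suppose $SL^\lambda_=$, with any policy for restricting suffixes, returns a semantically deterministic acceptor of $\mathcal L_n$ with simple guards. Then this acceptor has $\Omega(\rho^{n/4}/n)$ times as many locations as the smallest deterministic one with simple guards, and the algorithm has made $\Omega(\rho^{n/2})$ tests.*

*Proof.* The first claim follows from Theorems 2–4. For the second, each location has its own representative prefix. That prefix is tested when it is sifted through the root of the classification tree, whose suffix is empty. ∎

The minimality argument in [5, Appendix C] identifies the minimum with the number of equivalence classes of prefixes. That number is not a lower bound for RAs. For $\mathcal L_6$, the prefixes $001$ and $012$ are inequivalent, yet they share a location in Table 1.

### 5.2 Conjunctive Guards

The RA model of [4] permits conjunctive guards. Unlike a simple guard, a conjunctive guard can be unsatisfiable under some valuations. This lets an RA keep the Manacher array in its registers.

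**Theorem 5.** *$\mathcal L_n$ is accepted by a deterministic RA with conjunctive guards that has $O(n)$ locations, $O(n^2)$ registers and $O(n^3)$ transitions.*

*Proof.* After a word $w$ of length $t\le n$, the location records $t$ and whether $w$ is a palindrome. For $t\ge1$ the registers satisfy the following invariant.

- $x_i=w_i$ for $1\le i\le t$.
- $y\ne w_t$, unless $w$ is constant.
- Let $0\le\ell<\tau\le t$. If $w[1..\tau]$ has a palindromic suffix of length $\ell$, then $A_{\tau,\ell}=B_{\tau,\ell}=w_{\tau-\ell}$. Otherwise $A_{\tau,\ell}=w_\tau$ and $B_{\tau,\ell}\ne w_\tau$.

We call the registers $A_{\tau,\ell},B_{\tau,\ell}$ *row* $\tau$. The first transition stores $p$ in $x_1$, $y$, $A_{1,0}$ and $B_{1,0}$.

Let $1\le t<n$. If $p\ne x_t$, then $p$ extends $\ell$ exactly when $p=A_{t,\ell}$. If $p=x_t$, then $p$ extends $\ell$ exactly when $p=B_{t,\ell}$. In each of the two cases we add transitions for the following outcomes:

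1. $p$ extends no length;
2. $p$ extends only $\ell_1$;
3. the two largest lengths that $p$ extends are $\ell_1>\ell_2$.

There are $O(t^2)$ outcomes. Each is described by a conjunctive guard, and these guards are mutually exclusive. The word $wp$ is a palindrome exactly when $\ell_1$ exists and equals $t-1$, which determines the target location.

The assignment keeps $x_1,\dots,x_t$ and the old rows, and sets $x_{t+1}:=p$. It sets $y:=x_t$ if $p\ne x_t$ and keeps $y$ otherwise. It remains to fill row $t+1$.

In outcomes 1 and 2, the lengths of all palindromic suffixes of $wp$ are known. Their entries are filled from $x_1,\dots,x_t,p$. Every other entry gets $p$ in $A$ and the new value of $y$ in $B$. Such an entry exists only if $wp$ is not constant, so this value of $y$ differs from $p$.

In outcome 3, the entries with $\ell\ge\ell_2+2$ are filled in the same way. The palindromic suffix of $wp$ of length $\ell_2+2$ is also a prefix of the one of length $\ell_1+2$. It therefore has an occurrence ending at $\tau=t+1-(\ell_1-\ell_2)\le t$. For $\ell\le\ell_2+1$, the invariant refers only to letters of this suffix, so these entries are copied from row $\tau$. ∎

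## 6 Conclusion

We have separated three costs of accepting palindromes of length at most $n$ deterministically. The hypotheses of $SL^\lambda_=$ need $\Omega(\rho^{n/2})$ locations. Storing values twice reduces this to $\Theta(n\rho^{n/4})$, which is optimal for simple guards. Conjunctive guards, with copying, reduce the size to a polynomial. A polynomial-time learner for this benchmark would therefore need a different class of hypotheses.

We leave open (i) whether $\rho$ has a closed form, (ii) whether Theorem 5 holds with injective assignments, and (iii) whether a general learning algorithm can find the small automata of Theorems 2 and 5 with few tests.

---

The two appendices prove Theorem 1. Appendix A establishes the order of growth of $M_t$, and Appendix B bounds the constant $\rho$.

## A Proof of Theorem 1: Order of Growth

We show that $M_t$ is multiplicative up to a constant factor. For a nonempty word $w$, let $E_j(w)$ be the number of types of words $wv$ with $|v|=j$. Let $r(w)$ be the number of palindromic suffixes of $w$ of length at least two. Put $M'_t=M_t-\frac12$. For $t\ge1$ we have $M_t\le2M'_t$ and, by Lemma 2(c), $M'_{t+1}\ge3M'_t$.

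**Lemma 6.** *For all nonempty $w$ and all $j\ge0$, $\;E_j(w)\le11\,(2+r(w))\,M'_{j+1}$.*

*Proof.* We use induction on $j$, for all $w$ at once. Let $c$ be the last letter of $w$. For an extension $wv$, call $t\in[1,j]$ *critical* if $v_t$ is free after $c\,v[1..t-1]$ but not after $w\,v[1..t-1]$. This depends only on the type of $wv$. Lemma 2(a) gives:

(∗) If no index up to $i$ is critical, then the type of $c\,v[1..i]$ determines the type of $w\,v[1..i]$.

So at most $M_{j+1}\le2M'_{j+1}$ types have no critical index. This also settles the case $j=0$.

For any other extension, let $t$ be the first critical index and $w'=w\,v[1..t]$. Then $r(w')\ge1$, and the induction hypothesis gives
$$E_{j-t}(w')\le33\,r(w')\,3^{-t}M'_{j+1}.$$
Hence $E_j(w)\le(2+33S)M'_{j+1}$, where $S$ is the sum of $3^{-t}$ over all pairs $(w',\ell)$. Here $w'$ ranges over the types just described, and $\ell\ge2$ is the length of a palindromic suffix of $w'$. Since $t$ is critical, $\ell\ge t+2$. We split the pairs into two groups.

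*Pairs with $\ell\ge2t+2$.* The word $w$ has a palindromic suffix of length $\ell-2t\ge2$, and $w'$ arises by extending it repeatedly. Given this suffix, the types of all these extensions are determined, and so is the first critical index. There are thus at most $r(w)$ such pairs, and they contribute at most $r(w)/3$ to $S$.

*Pairs with $t+2\le\ell\le2t+1$.* Put $i=2t+2-\ell$, so that $1\le i\le t$. Then $c\,v[1..i-1]$ is a palindrome of length $i$, and $w'$ arises from $w\,v[1..i-1]$ by extending it repeatedly. By (∗) and Lemma 2(a), the type of this palindrome determines the types of all these extensions, and hence determines the pair. It has $M_{\lceil i/2\rceil}$ possible types. Using $M_h\le5^{h-2}$ for $h\ge3$, these pairs contribute at most
$$\sum_{i\ge1}M_{\lceil i/2\rceil}3^{-i}=4\sum_{h\ge1}M_h9^{-h}\le4\Bigl(\frac19+\frac2{81}+\frac5{324}\Bigr)=\frac{49}{81}.$$

Altogether $2+33S\le2+11r(w)+33\cdot\frac{49}{81}<22+11r(w)$. ∎

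By Lemma 2(b,c), the sum of $r(w)$ over the types of length $t\ge1$ is $\sum_{\ell=2}^tM_{t-\lfloor\ell/2\rfloor}\le2M_t$. Summing Lemma 6 over these types gives $M_{t+j}\le44M_tM_{j+1}$. Conversely, after renaming, any two words of lengths $t$ and $j+1$ can be glued along one common letter, so $M_{t+j}\ge M_tM_{j+1}$.

The numbers $N_j=M_{j+1}$ therefore satisfy $N_iN_j\le N_{i+j}\le44N_iN_j$. By Fekete's lemma,
$$\rho:=\lim_jN_j^{1/j}=\sup_{j\ge1}N_j^{1/j}=\inf_{j\ge1}(44N_j)^{1/j}.$$
Thus $\rho^{t-1}/44\le M_t\le\rho^{t-1}$. Since $M_t$ can be found by enumeration, these inequalities determine $\rho$ to any given precision. Lemma 2(c) gives $3\le\rho\le5$.

## B Proof of Theorem 1: Bounds on the Constant

Let $q=1/\rho\le\frac13$. We define the frequency with which a type occurs as a suffix, derive linear relations between frequencies, and then evaluate them numerically.

For a type $s$, let $s\star$ be the type obtained by appending a new letter, and $\star s$ the type obtained by prepending one. So $s\star$ is the free child of $s$, and $\star s$ has no palindromic prefix of length at least two. A *hook* is a type $\star P$, where $P$ is a palindrome, possibly empty.

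By Lemma 1, a letter that extends $\ell$ extends no smaller length exactly when the suffix of length $\ell+1$ is a hook. Hence **$k(w)$ is the number of suffixes of $w$ that are hooks.** A hook is *nontrivial* if $P$ is not constant. Below, $a,b,c$ are distinct letters. The nontrivial hooks of length at most five are $abcb$ and $abccb$.

**Lemma 7.** *There is a function $f\ge0$ on nonempty types with $f(a)=1$ and the following properties.*

(a) *For $h\ge|s|$, $f(s)$ is the sum of $f(s')$ over the types $s'$ of length $h$ with suffix $s$.*

(b) *If $s'\ne s\star$ is a child of $s$, then $f(s')=qf(s)$.*

(c) *$f(s\star)=q\,(f(s)+\eta(s))$, where $\eta(s)$ is the sum of $f(H)$ over the hooks $H$ that have $s$ as a proper suffix.*

*Proof.* Let $M_t(s)$ count the types of length $t$ with suffix $s$, and put
$$f_N(s)=\sum_{t=1}^NM_t(s)q^t\Big/\sum_{t=1}^NM_tq^t.$$
By a diagonal argument, there is a sequence of values of $N$ along which $f_N(s)$ converges for every $s$. Let $f(s)$ be the limit. By Appendix A, the terms of both sums are bounded and the denominator tends to infinity. Adding or removing a bounded number of terms therefore does not change the limit. This gives (a).

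A word $w$ with suffix $s$ has exactly one child with suffix $s'$, for each child $s'\ne s\star$ of $s$. So $M_{t+1}(s')=M_t(s)$, which gives (b).

The other $1+k(w)-k(s)$ children of $w$ have suffix $s\star$. The difference $k(w)-k(s)$ counts the hook suffixes of $w$ that are longer than $s$. So $M_{t+1}(s\star)=M_t(s)+\sum_HM_t(H)$, with $H$ as in (c). By Lemma 2(b,c), the hooks of length $\ell+1$ contribute at most $2^{-\lfloor\ell/2\rfloor}M_t$ to this sum. We may therefore exchange the sum and the limit, which gives (c). ∎

Let $e$ be the total frequency of the nontrivial hooks $\star P$. Write $e=e_1+e_2$, where $e_1$ accounts for those in which $P$ begins, and hence ends, with two different letters. Let $g=f(abcb)+f(abccb)$.

**Lemma 8.** *We have $\rho=3+e$ and $g=(1+q)q^2(1-q+e_1)$, and*
$$e_1\ge\frac{q^2-q^4}{1-4q^2-q^3},\qquad e_2\ge\frac{q^4}{1-3q^2}.\tag{3}$$
*Moreover, there are numbers $0\le\delta_h\le e$, with $\delta_1=e_1$ and $\delta_2,\delta_3\le e-g$, such that*
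$$(1-3q^2)\,e=q^2+(1+q)\sum_{h\ge1}q^{h+1}\delta_h.\tag{4}$$

*Proof.* Lemma 7(a,b) gives $f(aa)=q$, $f(ab)=1-q$ and $f(ab^j)=q^{j-1}(1-q)$. The hooks $ab^j$ with $j\ge1$ thus have total frequency $1$, so $\eta(a)=1+e$. Now Lemma 7(c) gives $1-q=q(2+e)$, that is, $\rho=3+e$.

Let $Q_h$ be the sum of $f(\star s)$ over the nonconstant types $s$ of length $h$. In particular $Q_1=0$. By Lemma 2(b), the nontrivial hooks with $|P|=2h-1$ arise bijectively from these types $\star s$ by appending $h-1$ mirrored letters. Those with $|P|=2h$ arise by appending $h$ mirrored letters. By Lemma 7(b),
$$e=(1+q)\sum_{h\ge2}q^{h-1}Q_h,\qquad g=(1+q)\,q\,Q_2.\tag{5}$$

If $s'$ is a child of $s$, then $\star s'$ is a child of $\star s$, and it is the free child exactly when $s'=s\star$. We apply Lemma 7(b,c) to these children.

- Let $s$ be nonconstant. Then $k(s)=2+\kappa(s)$, where $\kappa(s)$ counts the nontrivial hooks that are suffixes of $s$. The children of $s$ contribute $q\bigl((3+\kappa(s))f(\star s)+\eta(\star s)\bigr)$ to $Q_{h+1}$.
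- Let $s$ be constant, so that $\kappa(s)=0$. Only its free child is nonconstant, and this child contributes $q^h(1-q)+q\,\eta(\star s)$.

Therefore, for $h\ge1$,
$$Q_{h+1}=3qQ_h+q^h(1-q)+q\delta_h,\quad\text{where}\quad\delta_h=\sum_{|s|=h}\bigl(\kappa(s)f(\star s)+\eta(\star s)\bigr).\tag{6}$$
Multiplying by $(1+q)q^h$, summing over $h$ and using (5) gives (4).

Only nontrivial hooks contribute to $\delta_h$, and each such hook $H$ contributes at most $f(H)$. For $|H|\le h$ this follows from Lemma 7(a). For $|H|=h+1$ there is no contribution. For $|H|>h+1$ it holds because $H$ has only one suffix of length $h+1$. So $\delta_h\le e$.

The types $bcb$, $ccb$ and $bccb$ are not of the form $\star s$. Hence $abcb$ and $abccb$ contribute to neither $\delta_2$ nor $\delta_3$, and both are at most $e-g$. Also $\delta_1=\eta(ab)=e_1$. Thus $Q_2=q(1-q+e_1)$, which gives the formula for $g$.

Finally, split $Q_h=Q^{(1)}_h+Q^{(2)}_h$ according to whether the first two letters of $s$ are different or equal. Then $Q^{(1)}_2=Q_2$ and $Q^{(2)}_2=0$. For $h\ge2$, the contributions listed above give
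$$Q^{(1)}_{h+1}\ge3qQ^{(1)}_h,\qquad Q^{(2)}_{h+1}\ge3qQ^{(2)}_h+q^h(1-q).$$
Summing as before yields $e_1\ge3q^2e_1+g$ and $e_2\ge3q^2e_2+q^4$. Substituting the formula for $g$ gives (3). ∎

We can now finish the proof of Theorem 1. Both right-hand sides in (3) are increasing on $(0,\frac13]$.

*Suppose $\rho\le3.17$.* Then $q>0.3154$, and (3) gives $e_1>0.1569$ and $e_2>0.0141$. So $\rho=3+e>3.171$, a contradiction.

*Suppose $\rho\ge3.2$.* Then $q\le0.3125$. With $\delta_h\le e$, equation (4) gives
$$\Bigl(1-3q^2-\frac{(1+q)q^2}{1-q}\Bigr)e\le q^2.$$
So $0.52\,e<0.098$ and $e<0.19$, a contradiction.

*Suppose $3.18\le\rho<3.2$.* Then $0.3125<q<0.3145$. From (3) we get $e_1>0.15$ and $e_2>0.013$, and hence $g>1.3125\cdot0.3125^2\cdot0.8355>0.107$. So $\delta_1<e-0.013$ and $\delta_2,\delta_3<e-0.107$. For $q<0.3145$ we also have
$$1-3q^2>0.7032,\quad q^2<0.099,\quad(1+q)q^2<0.1301,$$
$$(1+q)(q^3+q^4)<0.0538,\quad\frac{(1+q)q^5}{1-q}<0.006.$$
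Equation (4) now gives
$$0.7032\,e<0.099+0.1301\,(e-0.013)+0.0538\,(e-0.107)+0.006\,e.$$
So $0.5133\,e<0.0916$ and $e<0.179$, again a contradiction.

Hence $3.17<\rho<3.18$. ∎
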